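# A Near-quadratic Gap between Oblivious and Adaptive Opponents for Swap Regret in Unknown General-sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study an agent with $K$ arms who repeatedly plays a fixed unknown game and observes only her own rewards. The other agents together have $M$ joint actions. Swap-regret analyses of this model take care to handle opponents that adapt to the agent's play, and we ask whether adaptivity actually costs anything. We show that it can nearly square the learning time. Against oblivious opponents, $\tilde O(K\,\mathrm{poly}(M/\epsilon))$ rounds suffice for average swap regret $\epsilon$. In contrast, for every $\sigma>0$, an adaptive opponent with a *constant* number of actions forces swap regret $\Omega(K^{-\sigma}\min\{T,K\sqrt T\})$ in $T$ rounds. This cost disappears if the agent either knows the game or observes the opponent. We also prove a high-probability bound of $\tilde O(\sqrt{nKT})$ against adaptive opponents, where $n$ is the unknown number of distinct rows of the reward matrix. For binary rewards and large $K$ and $T$, the minimax swap regret is therefore $2^{\Theta(M)}\sqrt{KT}$ up to logarithmic factors.

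## 1 INTRODUCTION

In *multi-agent bandits in an unknown general-sum game (MAB-UG)*, an agent does not know the reward functions and never sees what the others play. Huang and Pan [2023] give a high-probability swap-regret bound of $\tilde O(K\sqrt T)$ for this model. Their motivation is that the other agents react to the learner, so they must be treated as adaptive adversaries.

That bound allows arbitrary reward vectors. In a game, every reward vector is one of the $M$ columns of a fixed matrix, and $M$ may be much smaller than $K$. For example, a device with many transmission settings may share a channel with a few hidden devices that only send or wait. This raises a question: *does a small opponent make an unknown game easier to learn, and does the answer depend on whether the opponent adapts?*

We give three results.

- **A small oblivious opponent is easy.** The number of rounds needed is nearly linear in $K$ and polynomial in $M$ and $1/\epsilon$ (Theorem 5.2).
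- **A small adaptive opponent is almost as hard as an unrestricted one.** A constant $M$ forces swap regret within a factor $O(K^\sigma)$ of $\min\{T,K\sqrt T\}$ (Theorem 5.1). The opponent in the proof obeys the rules of MAB-UG and observes only its own rewards.
- **Few distinct rows help against every opponent.** With $n$ distinct rows, the swap regret is $\tilde O(\sqrt{nKT})$ (Theorem 5.5). Since $n\le K$, this recovers the known bound up to logarithms and improves it when $n\ll K$.

The hardness needs an unknown game, unobserved actions and adaptivity together. If any one is removed, $\tilde O(K\,\mathrm{poly}(M/\epsilon))$ rounds suffice.

The main idea of the lower bound is to hide one special arm among many identical decoys. This arm is better than the decoys in some periods and worse in others. Each time the agent plays it, the opponent adjusts its mean so that her observations have *exactly* the law of a decoy. She can suppress the arm's advantage for one period by sampling it heavily, but she never learns which arm it is. Hence she has to sample every decoy again in every period.

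Sec. 2 reviews earlier work, and Sec. 3 defines the model. Sec. 4 describes two algorithms, Sec. 5 states the results, and Sec. 6 concludes. Full proofs are in the appendices.

## 2 RELATED WORKS

**Swap regret with bandit feedback:** Following Blum and Mansour [2007], bounds of $\tilde O(K\sqrt T)$ were given for pseudo-regret [Stoltz, 2005, Ito, 2020], conditionally expected regret [Jin et al., 2022] and instantaneous regret [Huang and Pan, 2023]. Dagan et al. [2024] need a number of rounds nearly linear in $K$ for constant $\epsilon$, but exponential in $1/\epsilon$. The best published lower bound that we know of is $\Omega(\sqrt{KT\log K})$ [Ito, 2020]. Table 1 compares these bounds with ours.

Table 1: Swap regret in unknown games with bandit feedback

| Setting | Bound | Source |
|---|---|---|
| Any $M$, adaptive | $\tilde O(K\sqrt T)$ | Huang and Pan [2023] |
| Any $M$ | $\epsilon T$ for $T\ge K(\log (K)/\epsilon)^{O(1/\epsilon)}$ | Dagan et al. [2024] |
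| Unrestricted $M$, adaptive | $\Omega(\sqrt{KT\log K})$ | Ito [2020] |
| Constant $M$, adaptive | $\Omega(K^{-\sigma}\min\{T,K\sqrt T\})$ | Theorem 5.1 |
| Any $M$, oblivious | $\epsilon T$ for $T\ge\tilde O(KM^8/\epsilon^5)$ | Theorem 5.2 |
| $n$ distinct rows, adaptive | $\tilde O(\sqrt{nKT})$ | Theorem 5.5 |

**Learning in structured games:** Fishelson et al. [2025] obtain swap regret $\tilde O(T^{(d+1)/(d+3)})$ in known $d$-dimensional games with full information. O'Donoghue et al. [2021] exploit the structure of an unknown zero-sum matrix when the opponent's actions are observed.

The full-information lower bounds of Dagan et al. [2024] and Peng and Rubinstein [2024] traverse a tree and skip parts of it at random, a device that we borrow. Daskalakis et al. [2024] embed such an instance in polylogarithmic dimension using random vectors. We need constant dimension, which requires a different construction.

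**Oblivious and adaptive adversaries:** With full information, the two adversaries give the same minimax swap regret up to logarithms [Dagan et al., 2024]. With bandit feedback, separations are known for switching regret [Marinov and Zimmert, 2021, Qian and Wei, 2026, Zhang, 2026]. The adaptive adversaries there withdraw an arm's advantage once the learner tests it, which is the closest precursor of our hidden arm. To our knowledge, no polynomial separation was known for swap regret.

## 3 PROBLEM FORMULATION

### 3.1 THE MODEL

Fix one agent with arm set $[K]$, and merge the others into an *opponent* with action set $[M]$. The agent's rewards form a fixed unknown matrix $U\in[0,1]^{K\times M}$ with rows $U_a$. In round $t\le T$, the two sides choose $a_t$ and $b_t$ independently given the past. Write $u_t(a):=U(a,b_t)$. The agent observes only $X_t:=u_t(a_t)$.

The opponent is *oblivious* if $b_1,\dots,b_T$ are chosen before play. It is *adaptive* if $b_t$ may depend on earlier rounds.

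### 3.2 SWAP REGRET

For a swap function $F:[K]\to[K]$, let

$$R_T(F):=\sum_{t=1}^T\big(u_t(F(a_t))-u_t(a_t)\big),\qquad R_T:=\max_F R_T(F).$$

Thus $R_T$ is the instantaneous swap regret. Let $\mathcal R^{\rm obl}$ and $\mathcal R^{\rm ada}$ be the minimax values of $\mathbf E[R_T]$ over $K\times M$ games with oblivious and adaptive opponents, respectively.

Throughout, $K,T\ge2$ and $\iota:=\lceil C_0\log(KT/\delta)\rceil$, where $\delta\in(0,1)$ is a failure probability and $C_0$ is a large absolute constant. We use two standard facts.

**(F1)** With full information, the algorithm of Blum and Mansour [2007] outputs distributions $p_1,\dots,p_H$ such that, for all reward vectors $v_1,\dots,v_H\in[0,1]^K$ and all $F$,
$$\sum_k\sum_a p_k(a)\big(v_k(F(a))-v_k(a)\big)=O(\sqrt{KH\log K}).$$

**(F2)** Suppose each $F$ indexes a sum of $T$ martingale differences bounded by a constant. By Azuma's inequality and a union bound over the $K^K$ functions, the largest sum is $O(\sqrt{\iota KT})$ with probability at least $1-\delta/10$. Its expectation is $O(\sqrt{KT\log K})$.

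## 4 THE ALGORITHMS

### 4.1 ANCHOR-AND-AUDIT

The first algorithm is for oblivious opponents. It divides time into blocks and estimates the average rewards of a few *anchor* arms in each block. It predicts every arm's reward as a linear combination of these estimates. One random arm per block is *audited* to check its combination. Sampling at random times within blocks and using a small spanning set both go back to Awerbuch and Kleinberg [2008].

Given $\epsilon\in(0,1)$ and an upper bound $M$ on the number of columns, set

$$m=M\iota,\qquad \xi=\epsilon/m^2,\qquad w=\lceil\iota/\xi^2\rceil,\qquad L=\lceil mw/\epsilon\rceil,\qquad H=\lfloor T/L\rfloor .$$

**Algorithm 1 (Anchor-and-Audit).** Start with the anchor set $S=\emptyset$ and, for every arm $a$, an audit record $D_a=\emptyset$ and coefficients $\theta_a=0$. In each block $k=1,\dots,H$ of $L$ rounds:

1. Obtain $p_k$ from the algorithm in (F1), and draw $\alpha_k\in[K]$ uniformly.
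2. Assign to the arms of $S\cup\{\alpha_k\}$ disjoint, uniformly random sets of $w$ rounds each. Play each such arm $a$ in its rounds, and let $\tilde v_k(a)$ be its average observed reward. In all other rounds, sample an arm from $p_k$.
3. For every $a$, let $\hat v_k(a)$ be $\sum_{j\in S}\theta_a(j)\tilde v_k(j)$ clipped to $[0,1]$. Feed $\hat v_k$ to the algorithm in (F1).
4. For $a=\alpha_k$, add $k$ to $D_a$ and look for $\theta_a\in[-1,1]^S$ with
$$\Big|\tilde v_l(a)-\sum_{j\in S}\theta_a(j)\tilde v_l(j)\Big|\le 2m\xi\quad\text{for all }l\in D_a.\tag{1}$$
If there is none, add $a$ to $S$ and reset all records and coefficients.

The algorithm plays arbitrarily in the leftover rounds, and also if $|S|$ ever reaches $m$.

### 4.2 LEAD-AND-PROBE

The second algorithm is for adaptive opponents and takes a tolerance $\nu\in[0,1]$. It keeps a growing set $S$ of *leaders*, among which it controls internal regret on every time interval. This part combines pairwise weights [Stoltz and Lugosi, 2005], fixed share [Herbster and Warmuth, 1998] and a logarithmic form of implicit exploration [Neu, 2015]. Each leader also *probes* all arms at varying rates, in the spirit of Auer and Chiang [2016].

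Let $\tau_0$ be the least power of two that is at least $K+T/K$. The rounds led by an arm $i$ are divided into *stages* of $\tau=\tau_0,2\tau_0,4\tau_0,\dots$ rounds. In a stage of nominal length $\tau$, put

$$A=\iota\sqrt{K\tau},\qquad l^*=\lfloor\tfrac12\log_2(\tau/K)\rfloor .$$

Each pair $(i,a)$ with $a\in[K]$ divides the stage into its own *windows*. A window has a level $l\in\{0,\dots,l^*\}$, a probing rate $q_{ia}=2^{-l}/(2K)$, and a score that starts at zero. The first window has level $0$. A window ends when the stage does, or as soon as one of the following rules, checked in order, applies.

- *Win:* the score is at least $3A$. The next window has level $l$.
- *Loss:* the score is at most $-6A$. The next level is $\min\{l+1,l^*\}$.
- *Timeout:* the window has lasted $2^{-l}\tau$ rounds of the stage. The next level is $\max\{l-1,0\}$.

**Algorithm 2 (Lead-and-Probe).** Start with $S=\{1\}$, $w_{11}=1$ and $\eta=T^{-1/2}$. In each round $t$:

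1. Compute the distribution $\lambda_t$ on $S$ that satisfies
$$\sum_{i\in S}\lambda_t(i)w_{ij}=\lambda_t(j)\sum_{k\in S}w_{jk}\quad\text{for all }j\in S.\tag{2}$$
2. Draw a leader $i_t\sim\lambda_t$ and a fair bit $c_t$. If $c_t=0$, select at most one arm to probe, choosing $a$ with probability $2q_{i_ta}$. Play the probed arm if there is one, and $i_t$ otherwise.
3. For $i,j\in S$, set $w_{ij}\leftarrow1+w_{ij}(1+x_{ij})/(1+y_{ij})$, where
$$x_{ij}=\eta c_t(1-X_t)\mathbf 1[i_t=i],\qquad y_{ij}=\eta c_t(1-X_t)\mathbf 1[i_t=j]\,\frac{\lambda_t(i)}{\lambda_t(j)}.$$
4. For each $a\in[K]$ in turn, add $X_t\mathbf 1[a\text{ probed}]/q_{i_ta}-2c_tX_t-\nu$ to the score of $(i_t,a)$ and apply the window rules. At the pair's $r$-th win overall, insert $a$ into $S$ with probability $\min\{1,2^r/K^2\}$. New weights equal $1$.

## 5 ANALYTICAL RESULTS

### 5.1 REGRET BOUNDS

We start with the lower bound, which holds even for pseudo-regret.

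**Theorem 5.1.** *For every $\sigma\in(0,1)$ there are $M=O(\sigma^{-8})$, $c>0$ and $K_0$, depending only on $\sigma$, with the following property. For all $T\ge K\ge K_0$ and every algorithm, there are a $K\times M$ game, an adaptive opponent and a fixed swap function $F$ such that*

$$\mathbf E[R_T]\ \ge\ \mathbf E[R_T(F)]\ \ge\ c\,K^{-\sigma}\min\{T,K\sqrt T\}.$$

*The same bound holds with rewards in $\{0,1\}$ and $M=O_\sigma(\log K)$.*

*Proof Sketch.* We build a matrix of constant rank and a random schedule of $\Omega(K)$ phases. To avoid swap regret, the agent must often play an arm specific to the current phase. We then add the decoys and the hidden arm. Sampling the decoys heavily in most phases is costly. If she samples them less, the hidden arm is better than her arm in many phases. A swap function can redirect exactly those phases, because she uses a different arm in each. See Appendix A. □

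**Theorem 5.2.** *There is an absolute constant $C$ such that, if $T\ge CKM^8\iota^9/\epsilon^5$, then against every oblivious opponent Algorithm 1 has $R_T\le C\epsilon T$ with probability at least $1-\delta$.*

*Proof Sketch.* A pigeonhole argument on the rows shows that there are fewer than $m$ anchors. The same argument on the opponent's action frequencies shows that all $K$ predictions are accurate outside $Km^3$ blocks. The bound then follows from (F1). See Appendix B. □

Apply Theorem 5.2 with $\epsilon$ and $\delta$ equal to a small multiple of $K^{-2\sigma}$. Together with Theorem 5.1, this gives the separation.

**Corollary 5.3.** *For every $\sigma\in(0,1/11)$ there are constants $M$ and $c>0$ such that, for all large $K$ and all $K^{1+11\sigma}\le T\le K^2$,*

$$\mathcal R^{\rm obl}\le K^{-2\sigma}T\qquad\text{and}\qquad\mathcal R^{\rm ada}\ge cK^{-\sigma}T .$$

An accuracy that takes $K^{1+11\sigma}$ rounds against oblivious opponents is thus still out of reach after $K^2$ rounds against adaptive ones. The next statement, a routine combination of known results, shows that both kinds of ignorance in MAB-UG are needed for this.

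**Proposition 5.4.** *If the agent observes $b_t$ after each round, or if she knows $U$, she can guarantee $\mathbf E[R_T]=\tilde O(\sqrt{KMT})$ against adaptive opponents.*

*Proof.* Suppose $b_t$ is observed. Run (F1) on column $b_t$, replacing by $1$ every entry not seen before round $t$. This never underestimates $u_t(F(a_t))$, and it misstates $u_t(a_t)$ in at most $\min\{KM,T\}\le\sqrt{KMT}$ rounds. Now apply (F2).

Suppose $U$ is known, and assume $T\ge K$, as otherwise the claim is trivial. The agent faces an $M$-dimensional linear bandit with $K$ arms. For this problem, Zimmert and Lattimore [2022] give expected external regret $\tilde O(\sqrt{M\tau})$ in $\tau$ rounds against adaptive adversaries. Following Ito [2020], keep one copy of their algorithm per arm. Draw a copy $i_t$ from the stationary distribution of the copies' proposals, and let it choose $a_t$ and receive the reward. Restart each copy after $\lceil T/K\rceil$ calls, padding unfinished runs with zero rewards. There are at most $2K$ runs, so
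$$\mathbf E\max_F\sum_t\big(u_t(F(i_t))-u_t(a_t)\big)=\tilde O(\sqrt{KMT}).$$
Since $i_t$ and $a_t$ have the same conditional law, (F2) lets us replace $F(i_t)$ by $F(a_t)$. □

Finally, we show what remains possible with all three difficulties present.

**Theorem 5.5.** *Suppose the rows of $U$ can be partitioned into $n$ classes of $\ell_\infty$-diameter at most $\nu$. Neither $n$ nor the partition need be known. Against every adaptive opponent, with probability at least $1-\delta$, Algorithm 2 has*

$$R_T\le\nu T+O\big(\iota^{3}\sqrt{(n+\iota)KT}\big).$$

*Proof Sketch.* An arm whose class already contains a leader cannot win a new window, which keeps $|S|=O(n+\iota)$. In each stage, no arm beats the leader by more than $O(\iota A)$ on any interval, and the probing rates have total variation $O(\iota)$. These two facts bound the swap regret of the stage. See Appendix C. □

Taking $\nu=\epsilon/2$ shows that $\tilde O(K(3/\epsilon)^{M+2})$ rounds suffice for average swap regret $\epsilon$ in every game. In particular, $M$ in Theorem 5.1 must grow as $\sigma\to0$. For binary rewards we can take $\nu=0$ and $n\le2^M$, and the exponential dependence on $M$ is necessary.

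**Corollary 5.6.** *There are absolute constants $c>0$ and $M_0$ such that the following holds for $M\ge M_0$, $K\ge2^M$ and $T\ge K^3$. Over games with rewards in $\{0,1\}$ and adaptive opponents, the minimax value of $\mathbf E[R_T]$ lies between $2^{cM}\sqrt{KT}$ and $\tilde O(2^{M/2}\sqrt{KT})$.*

The upper bound is Theorem 5.5 with $\delta=1/T$. The lower bound is proved at the end of Appendix A.

### 5.2 CONVERGENCE TO CORRELATED EQUILIBRIA

Under the empirical distribution of joint play, an agent gains exactly $R_T(F)/T$ from the deviation $F$. Suppose agent $i$ of $N$ has $K_i$ arms and $n_i$ distinct rows, and all agents run Algorithm 2 with $\nu=0$ and failure probability $\delta/N$. Then, with probability at least $1-\delta$, the empirical distribution is an $\epsilon$-correlated equilibrium after $\tilde O(\max_i n_iK_i/\epsilon^2)$ rounds. The corresponding bound of Huang and Pan [2023] is $\tilde O(\max_i K_i^2/\epsilon^2)$.

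Theorem 5.1 limits what one agent can guarantee on her own. It is not a lower bound for agents who all follow an agreed protocol.

### 5.3 TIME AND SPACE COMPLEXITY

In each block, Algorithm 1 solves one linear program with fewer than $m$ variables and performs one step of (F1). Algorithm 2 stores $O(K|S|)$ numbers and uses $O(K+|S|^3)$ arithmetic operations per round.

## 6 CONCLUSION

In an unknown game with unobserved actions, an adaptive opponent of constant size can raise the time needed for small swap regret from nearly $K$ to $K^2$ rounds. We have not optimized the exponents in Theorems 5.1 and 5.2. It remains open whether $\tilde O(\mathrm{poly}(M)\sqrt{KT})$ is achievable against oblivious opponents, which would extend the separation to all long horizons.

## References

G. Antonelli and R. Young. Vertical Curves and Vertical Fibers in the Heisenberg Group. Preprint, 2024.

P. Auer and C.-K. Chiang. An Algorithm with Nearly Optimal Pseudo-regret for Both Stochastic and Adversarial Bandits. In *Proc. COLT*, 2016.

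B. Awerbuch and R. Kleinberg. Online Linear Optimization and Adaptive Routing. *Journal of Computer and System Sciences*, 2008.

A. Blum and Y. Mansour. From External to Internal Regret. *JMLR*, 2007.

Y. Dagan, C. Daskalakis, M. Fishelson, and N. Golowich. From External to Swap Regret 2.0: An Efficient Reduction for Large Action Spaces. In *Proc. STOC*, 2024.

C. Daskalakis, G. Farina, N. Golowich, T. Sandholm, and B. H. Zhang. A Lower Bound on Swap Regret in Extensive-Form Games. arXiv:2406.13116, 2024.

M. Fishelson, R. Kleinberg, P. Okoroafor, R. Paes Leme, J. Schneider, and Y. Teng. Full Swap Regret and Discretized Calibration. In *Proc. ALT*, 2025.

J. Forster, N. Schmitt, H. U. Simon, and T. Suttorp. Estimating the Optimal Margins of Embeddings in Euclidean Half Spaces. *Machine Learning*, 2003.

M. Herbster and M. Warmuth. Tracking the Best Expert. *Machine Learning*, 1998.

Z. Huang and J. Pan. A Near-optimal High-probability Swap-regret Upper Bound for Multi-agent Bandits in Unknown General-sum Games. In *Proc. UAI*, 2023.

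S. Ito. A Tight Lower Bound and Efficient Reduction for Swap Regret. In *Proc. NeurIPS*, 2020.

C. Jin, Q. Liu, Y. Wang, and T. Yu. V-Learning: A Simple, Efficient, Decentralized Algorithm for Multiagent RL. In *ICLR Workshop on Gamification and Multiagent Solutions*, 2022.

A. S. Kyle. Continuous Auctions and Insider Trading. *Econometrica*, 1985.

T. V. Marinov and J. Zimmert. The Pareto Frontier of Model Selection for General Contextual Bandits. In *Proc. NeurIPS*, 2021.

G. Neu. Explore No More: Improved High-probability Regret Bounds for Non-stochastic Bandits. In *Proc. NeurIPS*, 2015.

B. O'Donoghue, T. Lattimore, and I. Osband. Matrix Games with Bandit Feedback. In *Proc. UAI*, 2021.

B. Peng and A. Rubinstein. Fast Swap Regret Minimization and Applications to Approximate Correlated Equilibria. In *Proc. STOC*, 2024.

J. Qian and C.-Y. Wei. Achieving Optimal Static and Dynamic Regret Simultaneously in Bandits with Deterministic Losses. arXiv:2602.07418, 2026.

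D. Russo and B. Van Roy. Eluder Dimension and the Sample Complexity of Optimistic Exploration. In *Proc. NeurIPS*, 2013.

G. Stoltz. *Incomplete Information and Internal Regret in Prediction of Individual Sequences*. PhD thesis, Université Paris-Sud, 2005.

G. Stoltz and G. Lugosi. Internal Regret in On-line Portfolio Selection. *Machine Learning*, 2005.

M. Zhang. Toward Optimal Switching Regret for Multi-Armed Bandits with Oblivious Adversary. arXiv:2609.13547, 2026.

J. Zimmert and T. Lattimore. Return of the Bias: Almost Minimax Optimal High Probability Bounds for Adversarial Linear Bandits. In *Proc. COLT*, 2022.

## A PROOF OF THEOREM 5.1

Notation introduced in this appendix is local to it.

### A.1 COMPARING NUMBERS IN LOW RANK

The first lemma gives a comparison matrix whose rank does not grow with its size. Its first step is a sampled version of the known logarithmic-margin embedding of thresholds [Forster et al., 2003]. Its second step was suggested by the signed-area term of the Heisenberg group and the vertical curves of Antonelli and Young [2024].

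**Lemma A.1.** *Let $h,L\ge1$ be integers, $B=2^{hL}$ and $\gamma=(20h)^{-3L}$. There is a matrix $f\in[-\frac14,\frac14]^{B\times B}$ of rank at most $24h^3+2$ with $f(i,i)=0$, $f(i,j)\ge\gamma$ for $i<j$, and $f(i,j)\le-\gamma$ for $i>j$.*

*Proof.* First let $i,j$ range over $h$-bit strings in lexicographic order. Draw $k\in[h]$ uniformly, and draw an independent fair sign $\chi(v)$ for every bit string $v$. The matrix
$$g(i,j)=\chi(i_{<k})\,\chi(j_{<k})\,(j_k-i_k)$$
is antisymmetric, has entries in $[-1,1]$ and has rank at most $2$. For $i<j$ we have $\mathbf E\,g(i,j)=1/h$, since only the first differing position contributes.

Average $12h^3$ independent copies. By Hoeffding's inequality, a given entry with $i<j$ is below $1/(2h)$ with probability at most $e^{-3h/2}<4^{-h}$. Hence there is an antisymmetric $G$ of rank at most $24h^3$, with entries in $[-1,1]$, such that $G(i,j)\ge1/(2h)$ whenever $i<j$.

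Now write $i,j\in[B]$ as strings of $L$ digits in base $2^h$. With $r=1/(20h)$, define

$$f(i,j)=\sum_k r^{2k}G(i_k,j_k)+\sum_{k<l}r^{k+l}\big[G(i_k,j_l)-G(j_k,j_l)\big]+\sum_{k>l}r^{k+l}\big[G(i_k,j_l)-G(i_k,i_l)\big].$$

Let $v_i=\sum_kr^k\mathbf e_{i_k}$, where $\mathbf e_x$ denotes a standard basis vector. Then $f(i,j)$ equals $v_i^\top Gv_j$ minus a function of $i$ and a function of $j$. This gives the rank bound.

If $i=j$, every term vanishes. Otherwise let $k_0$ be the first position where they differ. Every term with $\min\{k,l\}<k_0$ vanishes, so

$$\big|f(i,j)-r^{2k_0}G(i_{k_0},j_{k_0})\big|\le2r^{2k_0}\big((1-r)^{-2}-1\big)\le 5r^{2k_0+1}=\frac{r^{2k_0}}{4h}.$$

Therefore $f(i,j)$ has the required sign, and $\gamma\le r^{2L}/(4h)\le|f(i,j)|\le2r^2\le1/4$. □

### A.2 FORCING A DIFFERENT ARM IN EACH PHASE

**Lemma A.2.** *For every $\sigma\in(0,1)$ there are integers $d=O(\sigma^{-8})$ and $Q\ge2$ such that the following holds for every $n\in\{Q,Q^2,\dots\}$, with $\kappa=n^{-\sigma}$. There exist a matrix $V\in[-\frac12,\frac12]^{n\times n}$ of rank at most $d$, a filtration $(\mathcal M_\omega)_{\omega\in[n]}$, events $\{\omega\text{ is active}\}\in\mathcal M_\omega$ of probability at least $1/2$, and a random map $\Phi:[n]\to[n]$ such that, whenever $\omega$ is active,*

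$$\mathbf E\big[V(\Phi(s),\omega)-V(s,\omega)\,\big|\,\mathcal M_\omega\big]\ \ge\ \begin{cases}2\kappa,&s\ne\omega,\\-\kappa/2,&s=\omega.\end{cases}\tag{3}$$

*Proof.* Let $D=\lceil4/\sigma\rceil$, and choose $h=O(\sigma^{-2}\log(2/\sigma))$ with $51D\log_2(20h)/h\le\sigma/2$. Put $Q=2^{hD}$ and $d=D(24h^3+3)$. For $n=Q^L$, take $B,\gamma,f$ from Lemma A.1, and note that $\gamma\le1/8000$. Since $n=B^D$, we may identify $[n]$ with $[B]^D$ in lexicographic order.

*The schedule.* Mark each nonempty prefix $(s_1,\dots,s_k)$ independently with probability $\pi=1/(2BD)$. Call $\omega$ active if no prefix $(\omega_1,\dots,\omega_{k-1},j)$ with $k\le D$ and $j\le\omega_k$ is marked. There are at most $BD$ such prefixes, so this has probability at least $1/2$. Let $\mathcal M_\omega$ be generated by the marks of all prefixes of elements $s\le\omega$.

*The matrix.* Let $\theta_k=\gamma^{3(D+1-k)}$ and

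$$V(s,\omega)=\frac1{BD}\sum_{k=1}^D\sum_{i<s_k}\big(f(i,\omega_k)-\theta_k\big).$$

Its rank is at most $d$ and its entries lie in $[-\frac12,\frac12]$.

The moves $\mathrm{up}_k$ and $\mathrm{down}_k$ change $s_k$ by $+1$ and $-1$, and do nothing if the result would leave $[B]$. The *gain* of a move is the resulting change in $BD\cdot V(s,\omega)$. All gains lie in $[-1,1]$. By Lemma A.1:

- $\mathrm{up}_k$ gains at least $\gamma/2$ if $s_k<\omega_k$, and at least $-\theta_k$ if $s_k=\omega_k$;
- $\mathrm{down}_k$ gains at least $\theta_k$ if $s_k>\omega_k$.

*The map.* Let $\lambda=\gamma^{3D+3}$, $c_\ell=\lambda^\ell$ for $\ell\le D$, and $c_{D+1}=\pi\lambda^{D+1}$. *Bundle* $\ell$ puts probability $c_\ell\gamma^{2k}$ on $\mathrm{up}_k$ for each $k<\ell$. If $\ell\le D$, it also puts probability $c_\ell\gamma^{2\ell}$ on $\mathrm{down}_\ell$.

For a given $s$, bundle $\ell\le D$ is *present* if $(s_1,\dots,s_\ell)$ is marked, and bundle $D+1$ is always present. Add up the probabilities in the present bundles, whose total is below $1$. Obtain $\Phi(s)$ by making one move with these probabilities, and let $\Phi(s)=s$ with the remaining probability.

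*The expected gain.* Put $e_k=\gamma^{2k}\theta_k=\gamma^{3D+3-k}$, so that $\sum_{j<k}e_j\le2\gamma e_k$. Fix an active $\omega$. If $s\ne\omega$, let $k$ be the first coordinate where they differ.

If $s=\omega$, only bundle $D+1$ is present. The expected gain is at least $-c_{D+1}\sum_{j\le D}e_j\ge-2c_{D+1}\gamma^{2D+3}$.

If $s<\omega$, the first $k$ prefixes of $s$ are unmarked, so only bundles $\ell>k$ can be present. Each present bundle contributes at least
$$c_\ell\big(-2\gamma e_k+\gamma^{2k+1}/2-2\gamma^{2k+2}\big)\ge c_\ell\gamma^{2k+1}/4,$$
where the three terms come from the coordinates before, at and after $k$. The expected gain is thus at least $c_{D+1}\gamma^{2D+1}/4$.

If $s>\omega$, no bundle $\ell<k$ is present. Given $\mathcal M_\omega$, each bundle $\ell\in\{k,\dots,D\}$ is present with probability exactly $\pi$. When present, bundle $k$ contributes at least $c_k(e_k-2\gamma e_k)\ge\lambda^{k+1}/(2\gamma)$, and a later bundle $\ell$ contributes at least $-c_\ell$. The expected gain is therefore at least
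$$\pi\lambda^{k+1}\Big(\frac1{2\gamma}-2\Big)\ge c_{D+1}.$$

These three cases prove (3) with $\kappa$ replaced by
$$\kappa'=\frac{c_{D+1}\gamma^{2D+2}}{BD}\ \ge\ \frac{\gamma^{17D^2}}{B^2}\ =\ n^{-2/D-51D\log_2(20h)/h}\ \ge\ \kappa .$$
Multiplying $V$ by $\kappa/\kappa'$ completes the proof. □

### A.3 HIDING AN ARM

**Lemma A.3.** *Let $d,n,\kappa$ be as in Lemma A.2, with $n\le K/2$ and $n\le T$. For every algorithm there are a $K\times8d$ game, an adaptive opponent and a fixed $F$ with*

$$\mathbf E[R_T(F)]\ge2^{-14}\min\big\{\kappa T/d,\ \sqrt{\kappa nKT}\big\}.$$

*The same holds with rewards in $\{0,1\}$ and $8d\lceil\log_2(4d/\kappa)\rceil$ columns.*

*Proof.* **The game.** Among the columns of $V$, choose a basis of the column space with maximum volume. By Cramer's rule, every column is a combination of these with coefficients in $[-1,1]$. Hence $V(s,\omega)=\langle x_s,y_\omega\rangle$ with $x_s\in[-1,1]^d$ and $\|y_\omega\|_1\le d$.

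For binary rewards, let $\beta=\lceil\log_2(4d/\kappa)\rceil$. Approximate $x_s(i)$ within $2^{-\beta}$ by $\sum_{j=1}^\beta2^{-j}x_s(i,j)$, where $x_s(i,j)\in\{\pm1\}$. Use these $d\beta$ signs as the coordinates of $x_s$, and put $y_\omega(i,j)=2^{-j}y_\omega(i)$. This preserves $\|y_\omega\|_1\le d$ and changes each entry of $V$ by at most $\kappa/4$. In both versions, $|V|\le1$ and (3) holds with right-hand sides $\kappa$ and $-\kappa$.

The agent has $n$ *grid arms* $s\in[n]$ and $K-n\ge K/2$ *decoys*. One decoy $a^*$, chosen uniformly, is special. An action of the opponent is a triple $(v,z,z^*)$, where $v$ is a standard basis vector or its negative, and $z,z^*\in\{0,1\}$. Grid arm $s$ pays $(1+\langle x_s,v\rangle)/2$, the special decoy pays $z^*$, and all other decoys pay $z$.

**The opponent.** Set

$$\tau=\lfloor T/n\rfloor,\quad T'=n\tau\ge T/2,\quad\rho=2^{-10}\min\Big\{\frac1d,\sqrt{\frac K{\kappa\tau}}\Big\},\quad\Delta=256\rho,\quad\mu=\frac12-2\rho .$$

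Before play, the opponent draws the random objects of Lemma A.2 and independent fair bits $\zeta_\omega\in\{0,1\}$ for $\omega\in[n]$. It then runs phases $\omega=1,\dots,n$ of $\tau$ rounds each, drawing its action with fresh randomness in every round. In inactive phases and leftover rounds it plays uniformly. All arms then have mean $1/2$, so these rounds contribute nothing below.

In an active phase $\omega$, it keeps a number $p_t$ that starts at $1/2$. It draws $v$ with mean $2\rho y_\omega$, which is possible because $\|2\rho y_\omega\|_1\le1$. It also draws

$$z\sim\mathrm{Ber}(\mu),\qquad z^*\sim\mathrm{Ber}\big(\mu+\Delta(\zeta_\omega-p_t)\big).$$

Grid arm $s$ thus has mean $\frac12+\rho V(s,\omega)$. After the round, the opponent sets

$$p_{t+1}=p_t+\mathbf 1[a_t=a^*]\,\Delta\,p_t(1-p_t)\,\frac{z^*-\mu}{\mu(1-\mu)}.\tag{4}$$

Since $\Delta\le1/4<\mu$, we have $p_t\in(0,1)$ and $|p_{t+1}-p_t|\le\Delta\mathbf 1[a_t=a^*]$. The opponent needs to observe only $\mathbf 1[a_t=a^*]$, which we take to be its own reward. A drift proportional to the difference between a secret and its posterior mean is familiar from the insider of Kyle [1985].

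**What the agent can learn.** Include the agent's random seed in her history. Compare the law of an observation from $a^*$ in an active phase with $\mathrm{Ber}(\mu)$. By (4), the likelihood ratio is $p_{t+1}/p_t$ if $\zeta_\omega=1$, and $(1-p_{t+1})/(1-p_t)$ if $\zeta_\omega=0$. These ratios telescope. Given the seed, $a^*$ and the opponent's initial draws, the probability of any observation sequence up to a given round is therefore

$$\Lambda\cdot\prod_{\omega\in[n]}(2p^\omega)^{\zeta_\omega}(2-2p^\omega)^{1-\zeta_\omega}.$$

Here $p^\omega$ is the latest value produced by (4) in phase $\omega$, and it equals $1/2$ for inactive and future phases. The factor $\Lambda$ is the probability of the sequence if $a^*$ were an ordinary decoy. It does not depend on $a^*$, and it depends on the initial draws only through which phases have been active so far. Each other factor averages to $1$ over $\zeta_\omega$. Three facts follow.

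- (a) The arm $a^*$ is independent of the agent's history and the schedule, taken jointly.
- (b) Given the history, the schedule and $a^*$, the bits $\zeta_\omega$ are independent with means $p^\omega$. In particular, $p_t$ is a martingale within each phase.
- (c) During phase $\omega$, the history and $\Phi$ are independent given $\mathcal M_\omega$.

**Three swap functions.** Count only rounds in active phases. Let $N_{\rm on}$, $N_{\rm off}$ and $N_{\rm dec}$ be the expected numbers of rounds in which the agent plays the grid arm of the current phase, another grid arm, and a decoy, respectively. Their sum is at least $T'/2$.

We define three random swap functions, each fixing all arms not mentioned. Let $R$ be the largest of the three values $\mathbf E[R_T(F_i)]$.

$F_1$ sends every decoy to grid arm $1$. By (b), every decoy has conditional mean $\mu$, while the grid arm has mean at least $\frac12-\rho$. Hence
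$$R\ge\rho N_{\rm dec}.\tag{5}$$

$F_2$ acts as $\Phi$ on the grid arms. By (c) and (3),
$$R\ge\rho\kappa(N_{\rm off}-N_{\rm on}).\tag{6}$$

$F_3$ sends grid arm $s$ to $a^*$ if $\zeta_s=1$. When $s$ is played in an active phase $\omega$, the mean gain given $\zeta$ is at least $\Delta\zeta_s(\zeta_\omega-p_t)-3\rho$. By (b), this averages to $\Delta p_t(1-p_t)\mathbf 1[s=\omega]-3\rho$.

Write $p_t(1-p_t)=\frac14-(p_t-\frac12)^2$, with $p_t=\frac12$ in inactive phases. As $p_t$ is a martingale, $\mathbf E(p_t-\frac12)^2$ is at most $\Delta^2$ times the expected number of active rounds of that phase in which $a^*$ is played. By (a), these expected numbers sum over the phases to $N_{\rm dec}/(K-n)$. Each phase has $\tau$ rounds, so
$$R\ge\frac\Delta4N_{\rm on}-\frac{2\Delta^3\tau}{K}N_{\rm dec}-3\rho T'.\tag{7}$$

Suppose $R<\rho\kappa T'/8$. Then (5) gives $N_{\rm dec}\le\kappa T'/8$, and (6) gives $N_{\rm off}\le N_{\rm on}+T'/8$. It follows that $N_{\rm on}\ge T'/8$. Since $\Delta^2\le K/(16\kappa\tau)$, inequality (7) yields
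$$R\ge\frac{\Delta T'}{32}-\frac{\Delta T'}{64}-3\rho T'=\rho T',$$
a contradiction. Hence $R\ge\rho\kappa T'/8$, which is at least the claimed bound.

Each $F_i$ is determined by $a^*$ and the opponent's initial draws. Fixing these at their best values gives a fixed game and a fixed swap function. □

*Proof of Theorem 5.1.* Let $K_0=2Q$, and apply Lemma A.3 with the largest power $n$ of $Q$ that is at most $K/2$. Then $n\ge K/(2Q)$ and $\kappa\ge K^{-\sigma}$, which gives both statements. □

*Proof of the lower bound in Corollary 5.6.* Take $\sigma=1/2$ and the largest power $n$ of $Q$ with $8d\lceil\log_2(4d\sqrt n)\rceil\le M$. Duplicate columns to reach exactly $M$. Then $n=2^{\Omega(M)}$ and $n\le2^{M/4}\le K/2$. Since $T\ge n^{3/2}K$, Lemma A.3 gives regret $\Omega(n^{1/4}\sqrt{KT})$. □

## B PROOF OF THEOREM 5.2

Fix the opponent's sequence. Let $y_k$ be the vector of its action frequencies in block $k$, and let $v_k(a)=\langle U_a,y_k\rangle$. The assumption on $T$ gives $H\ge Km^3/\epsilon^2$ and $m/\xi\le T$.

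Say that a list of vectors *spans* $v$ if some combination of them with coefficients in $[-1,1]$ is within $\xi$ of $v$ in $\ell_\infty$.

**Lemma B.1.** *A list in $[0,1]^M$ in which no vector is spanned by its predecessors has fewer than $m$ members.*

*Proof.* The $2^m$ subset sums of $m$ such vectors lie in $[0,m]^M$. This cube is covered by at most $(m/\xi+1)^M\le(2T)^M<2^m$ cubes of side $\xi$. So two distinct subsets have sums within $\xi$ of each other. The last vector in their symmetric difference is then spanned by its predecessors. □

**Two events.** Let $J=Km$. Each of the following holds with probability at least $1-\delta/10$.

- (E1) Every estimate computed in step 2 satisfies $|\tilde v_k(a)-v_k(a)|\le\xi$.
- (E2) For every arm $a$, block $k_0$ and $\psi\in\xi\mathbb Z^M\cap[-m,m]^M$, if at least $J$ blocks $l\ge k_0$ have $|\langle\psi,y_l\rangle|>4m\xi$, then $a$ is audited in one of the first $J$ of them.

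For (E1), apply Hoeffding's inequality for sampling without replacement to each of the at most $T$ estimates. For (E2), the $J$ blocks in question are fixed before play, so the failure probability is at most $KT(3T)^Me^{-m}$. These two events are where we use obliviousness. Assume that both hold.

**There are few anchors.** Suppose $|S|<m$ and the anchor rows span $U_a$. The spanning coefficients satisfy (1), because the approximation error is at most $\xi$ and the estimation errors total at most $m\xi$. So a new anchor's row is never spanned by the earlier ones. By Lemma B.1 and induction, $|S|<m$ throughout. The resets therefore divide the blocks into at most $m$ *epochs*.

**Each predictor fits most earlier blocks.** Fix a block $k$ and an arm $a$. Using the coefficients held at the start of the block, let
$$\phi=U_a-\sum_{j\in S}\theta_a(j)U_j,\qquad\text{so that }\|\phi\|_\infty\le m .$$
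By (1) and (E1), $|\langle\phi,y_l\rangle|\le3m\xi$ in every earlier block $l$ of the epoch in which $a$ was audited.

Round $\phi$ toward zero to $\psi\in\xi\mathbb Z^M$. In those blocks $|\langle\psi,y_l\rangle|\le4m\xi$. By (E2), applied from the start of the epoch, fewer than $J$ earlier blocks of the epoch have $|\langle\psi,y_l\rangle|>4m\xi$. Hence fewer than $J$ of them have $|\langle\phi,y_l\rangle|>5m\xi$.

**All predictors are accurate in most blocks.** We use a bucketing argument like that of Russo and Van Roy [2013]. In each epoch, maintain $J$ initially empty lists, and append $y_k$ to the first list that does not span it. If all $J$ lists span it, call block $k$ *good*. By Lemma B.1, at most $m\cdot Jm=Km^3\le\epsilon H$ blocks are not good.

Let $k$ be good, let $a$ be any arm, and define $\phi$ as above. The lists consist of disjoint sets of earlier blocks of the epoch. So in one of them, every member has $|\langle\phi,y_l\rangle|\le5m\xi$. That list spans $y_k$, and hence

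$$|\langle\phi,y_k\rangle|\le5m^2\xi+\|\phi\|_1\xi\le6m^2\xi .$$

With (E1), this gives $\|\hat v_k-v_k\|_\infty\le7\epsilon$ in every good block.

**The regret.** By (F1), for every $F$,

$$\sum_{k=1}^H\sum_ap_k(a)\big(v_k(F(a))-v_k(a)\big)\le O(\sqrt{KH\log K})+14\epsilon H+2\epsilon H=O(\epsilon H).$$

Imagine drawing an arm from $p_k$ in every round of block $k$, and overriding it in the rounds assigned to anchors and audits. Multiply the last display by $L$ and apply (F2). The drawn arms then have swap regret $O(\epsilon T+\sqrt{\iota KT})=O(\epsilon T)$. At most $mwH+L\le2\epsilon T$ rounds are overridden or left over, and each changes the regret by at most $2$. □

## C PROOF OF THEOREM 5.5

**Lemma C.1.** *With probability at least $1-\delta/10$, for every interval $I$ of rounds and all $i,j$ that belong to $S$ at the start of $I$,*

$$\sum_{t\in I}\mathbf 1[i_t=i]\big(u_t(j)-u_t(i)\big)\le\iota\sqrt T .$$

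*Proof.* All weights are at least $1$, so (2) has a unique solution, and it is positive. Let $\ell_t(a)=c_t(1-u_t(a))$. Then $c_t(1-X_t)=\ell_t(i_t)$, and $i_t$ is independent of $\ell_t$ given the past. Write $W_t=\sum_{i,j}w_{ij}$, and let $\mathbf E_t$ condition on the past and $\ell_t$. Equation (2) gives

$$\sum_{i,j}w_{ij}(x_{ij}-y_{ij})=0,\qquad\mathbf E_t\sum_{i,j}w_{ij}y_{ij}^2\le\eta^2\sum_{i,j}w_{ij}\frac{\lambda_t(i)^2}{\lambda_t(j)}\le\eta^2W_t .$$

For $x,y\ge0$ we have $(1+x)/(1+y)\le1+x-y+y^2$. Hence $\mathbf EW_{t+1}\le(1+1/T)\mathbf EW_t+K^2$, and so $\mathbf EW_t\le eK^2(T+1)$.

Put $\iota_0=\log(KT/\delta)$. By Markov's inequality and a union bound, with probability at least $1-\delta/30$ all weights stay below $e^{O(\iota_0)}$. The update rule then implies
$$\sum_{t\in I}\log(1+x_{ij})\le\sum_{t\in I}\log(1+y_{ij})+O(\iota_0).$$

On the left, use $\log(1+x_{ij})\ge x_{ij}-\eta^2$. On the right, the running product of $(1+y_{ij})\exp(-\eta\lambda_t(i)\ell_t(j))$ is a supermartingale. Apply Markov's inequality and a union bound over $i,j,I$. Except with a further probability $\delta/30$,
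$$\sum_{t\in I}\big(\mathbf 1[i_t=i]\ell_t(i)-\lambda_t(i)\ell_t(j)\big)\le O(\iota_0\sqrt T).$$

Given the past and $b_t$, each summand has the same mean as $\frac12\mathbf 1[i_t=i](u_t(j)-u_t(i))$. Azuma's inequality and one more union bound finish the proof, for $C_0$ large enough. □

**Scores are accurate.** In a round led by $i$, define $g_t(a)=u_t(a)-u_t(i)-\nu\in[-2,1]$. Given the past, $b_t$ and $i_t$, the score increment of $(i,a)$ has mean $g_t(a)$ and variance at most $1/q_{ia}+2$. Its absolute value is at most $2\sqrt{K\tau}+3\le A$. The variances in one window total at most $4K\tau$.

Apply Freedman's inequality with a union bound over pairs and starting rounds. With probability at least $1-\delta/10$, every score stays within $A$ of the corresponding sum of $g_t(a)$, which we call the *true sum*. Assume this event and that of Lemma C.1.

Within a window, the true partial sums lie in $[-8A,5A]$. A win has true sum at least $2A$, and a loss has true sum at most $-5A$. A window of level $l^*$ lasts at most $2\sqrt{K\tau}$ rounds, so it cannot end in a loss.

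**There are few leaders.** Suppose the class of $a$ contains a leader $j$ when a window of $(i,a)$ starts. Then $g_t(a)\le u_t(j)-u_t(i)$. By Lemma C.1, the true sum is at most $\iota\sqrt T\le A$, so the window is not a win. Once a class has a leader, each of its pairs therefore wins at most once more. Insertion is certain by win number $\lceil2\log_2K\rceil$, so each pair wins at most $\iota$ times.

Call an insertion attempt *early* if the arm's class has no leader yet. At most $n$ early attempts succeed. Let $P$ be the sum of their success probabilities. A pair has at most one attempt that is not early. Its probability is either $2/K^2$ or at most twice that of the pair's previous attempt. Thus the probabilities of all attempts sum to at most $3P+2$.

For trials $Z_k$ with predictable success probabilities $p_k$, both $\exp\sum_k(p_k/2-Z_k)$ and $\exp\sum_k(Z_k-2p_k)$ are supermartingales. Apply the first to the early attempts and the second to all attempts. Except with probability $2e^{-\iota}$, we get $P\le2n+2\iota$ and then $|S|=O(n+\iota)$.

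**Two bounds for one stage.** Fix a stage of leader $i$. Every loss raises the level by one. Every timeout lowers it by one, unless that window is the whole stage. So in any run of consecutive windows of a pair, timeouts outnumber losses by at most $l^*+1$.

A win or timeout has true sum at most $5A$, a loss at most $-5A$, and any part of a window at most $13A$. Hence, for every arm $a$ and every interval $I$ of the stage,

$$\sum_{t\in I}g_t(a)\le26A+5A(\iota+l^*+1)=:\Gamma=O(\iota A).\tag{8}$$

Next, we sum the rates $q_{ia}$ over the windows of one pair. A timeout's rate is its length divided by $2K\tau$, so timeouts contribute at most $1/(2K)$. The number of losses at level $l$ is at most one more than the number of timeouts at level $l+1$, so losses contribute at most $2/K$. Wins and the final window contribute at most $(\iota+1)/(2K)$. Summing over the arms,

$$\sum_{a\in[K]}\ \sum_{\text{windows of }(i,a)}q_{ia}=O(\iota).\tag{9}$$

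**The regret.** Let $q_t(a)$ be the rate of $(i,a)$ in round $t$, and let $\bar q_t=\sum_aq_t(a)\le1/2$. Given the past, $b_t$ and $i_t=i$, the mean of $u_t(F(a_t))-u_t(a_t)$ is at most

$$\nu+(1-\bar q_t)\,g_t(F(i))+\sum_aq_t(a)\,g_t(F(a))-\sum_aq_t(a)\,g_t(a).\tag{10}$$

Number the rounds of the stage $1,2,\dots$, and let $h_t\ge0$ be any sequence with $h_0=0$. Splitting each superlevel set of $h$ into intervals and using (8) gives
$$\sum_th_t\,g_t(a)\le\Gamma\sum_t(h_t-h_{t-1})_+ .$$

Apply this with $h_t=1-\bar q_t$ and with each $h_t=q_t(a)$. By (9), the second and third terms of (10) sum over the stage to $O(\iota\Gamma)$. Each window has true sum at least $-8A$, so by (9) the last term contributes $O(\iota A)$. Apart from $\nu$ per round, a stage thus contributes $O(\iota^3\sqrt{K\tau})$, simultaneously for all $F$.

Let $T_i$ be the number of rounds led by $i$. Summing over the doubling stages and over the leaders, and using (F2), we obtain

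$$R_T-\nu T\le O\Big(\iota^3\sum_{i\in S}\sqrt{K(\tau_0+T_i)}+\sqrt{\iota KT}\Big)\le O\Big(\iota^3\big(\sqrt{|S|KT}+|S|\sqrt T+|S|K\big)\Big).$$

Since $|S|\le K$, we have $|S|\sqrt T\le\sqrt{|S|KT}$. If $|S|K\le T$, then also $|S|K\le\sqrt{|S|KT}$. Otherwise $R_T\le T\le\sqrt{|S|KT}$ holds trivially. Substituting $|S|=O(n+\iota)$ proves the theorem. □
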